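# A SHORT PROOF OF WEIGHTED HÖLDER ESTIMATES FOR A PARABOLIC CAUCHY PROBLEM WITH POWERS OF $t$ AS LOWER-ORDER COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short self-contained proof is given of G.I. Bizhanova's theorem on the Cauchy problem in $\mathbb R^n\times(0,T)$, $T<\infty$, for a parabolic equation with constant leading coefficients and lower-order coefficients $a_kt^{\beta_k}$, where $0<\beta_k<\alpha/2<1/2$. The initial function belongs to $C^{2+\alpha}$ and the right-hand side to $C^{\alpha,\alpha/2}$. Existence and the classical and weighted Hölder estimates follow from one bound for a smoothed solution. No Schauder theorem is assumed. The proof also gives the singular part of the time derivative explicitly.

**Keywords.** Parabolic equation, Cauchy problem, weighted Hölder space, heat semigroup, Schauder estimate.

Straightening a moving boundary introduces its velocity into the lower-order terms of a parabolic equation. These terms may then be too rough in $t$ for the classical Hölder theory. Such problems were studied by M. Gevrey, L.I. Kamynin, E.A. Baderko and M.F. Cherepova; see the references in [1].

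G.I. Bizhanova [1], [2] considered model Cauchy problems with rough or singular coefficients in $t$. We prove in full the main result of [1], its Theorem 1. (The other articles of that journal issue are unrelated to it and are not treated here.) The original proof removes the lower-order terms by a substitution and shows that the transformed right-hand side is Hölder continuous. It then invokes the Schauder theorem for constant coefficients (see [3, Ch. IV]) and carries each seminorm back through the substitution. Additional potential estimates show that the volume potential needs no weight.

Another route is the theory of equations with data irregular in time, due to A. Brandt [4], B. Knerr [5], L. Lorenzi [6], and N.V. Krylov and E. Priola [7]. The estimate in our Lemma 2 can be deduced from [7, Theorem 2.8, Remark 2.9, Corollary 3.6], so that estimate is not new. Even for coefficients independent of $x$, however, [7, §3] uses a potential estimate quoted from earlier work, a solvability argument, an embedding theorem for regularity in $t$, and a change of variables.

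Here these steps are replaced by one. In the explicit solution we add $\varepsilon$ to the time argument of the heat kernel. The derivatives of the resulting function in $\varepsilon$ and in $t$ satisfy the same bound. Integrating this bound in $\varepsilon$ shows that the formula defines a classical solution. Two choices of $\varepsilon$ then give the Hölder estimates of its spatial derivatives. The time derivative is read from the equation, and the weight comes from a single explicit term.

The ingredients have earlier sources. The explicit solution is that of [1]. Recovering Hölder continuity from the derivatives of a smooth extension goes back to Hardy and Littlewood; for the heat semigroup see M. Taibleson [8]. N. Trudinger [9] applied mollification in this way to Schauder estimates; for a parabolic version see C. Baker [10]. The integral in Lemma 1 is familiar from the maximal regularity theory of G. Da Prato, P. Grisvard and E. Sinestrari; see [11]. The shift by $\varepsilon$ is used in [7, Lemma 3.3] to verify the equation once the estimates are known. Our contribution is to combine these ideas into a direct proof. No result of the cited works is used in it.

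Let $D=\mathbb R^n$, $n\ge1$, $D_T=D\times(0,T)$, $0<T<\infty$, and $\alpha\in(0,1)$. The problem is

$$Lu:=\partial_tu-Au+B(t)u=f\quad\text{in }D_T,\qquad u|_{t=0}=u_0\quad\text{in }D,\tag{1}$$

where

$$A=\sum_{i,j=1}^na_{ij}\partial^2_{x_ix_j},\qquad B(t)=\sum_{i=1}^na_it^{\beta_i}\partial_{x_i}+a_0t^{\beta_0}.$$

Throughout, $a_{ij}$ and $a_k$ are real constants, and

$$a=(a_{ij})\text{ is symmetric and positive definite},\qquad 0<\beta_k<\alpha/2,\quad k=0,\dots,n.\tag{2}$$

Put $\beta=\min_k\beta_k$. The letter $C$ denotes constants depending only on $n,\alpha,T,a_{ij},a_k,\beta_k$.

We write $|v|_Q$ for the supremum of $|v|$ on $Q$. The Hölder constants of order $\gamma$ in $x$ and in $t$ are $[v]^{(\gamma)}_{x,Q}$ and $[v]^{(\gamma)}_{t,Q}$. With $D'_t=D\times(t/2,t)$, set

$$|v|^{(\alpha)}_{D_T}=|v|_{D_T}+[v]^{(\alpha)}_{x,D_T}+[v]^{(\alpha/2)}_{t,D_T},$$

$$|v|^{(\alpha)}_{\beta,D_T}=|v|_{D_T}+[v]^{(\alpha)}_{x,D_T}+\sup_{0<t\le T}t^{\alpha/2-\beta}[v]^{(\alpha/2)}_{t,D'_t},$$

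$$\|u\|=\sum_{|m|\le2}|\partial_x^mu|_{D_T}+\sum_{|m|=1}[\partial_x^mu]^{(\frac{1+\alpha}2)}_{t,D_T}+\sum_{|m|=2}\Big([\partial_x^mu]^{(\alpha)}_{x,D_T}+[\partial_x^mu]^{(\alpha/2)}_{t,D_T}\Big).$$

The first expression is the norm of $C^{\alpha,\alpha/2}(\overline D_T)$. The classical space $C^{2+\alpha,1+\alpha/2}(\overline D_T)$ and the weighted space $C^{2+\alpha}_\beta(\overline D_T)$ of [1] have the respective norms

$$|u|^{(2+\alpha)}_{D_T}=\|u\|+|\partial_tu|^{(\alpha)}_{D_T},\qquad |u|^{(2+\alpha)}_{\beta,D_T}=\|u\|+|\partial_tu|^{(\alpha)}_{\beta,D_T}.\tag{3}$$

The usual norm of $C^{2+\alpha}(D)$ is denoted by $|\cdot|^{(2+\alpha)}_D$. We assume that

$$N:=|u_0|^{(2+\alpha)}_D+|f|^{(\alpha)}_{D_T}<\infty .$$

For a bounded $\alpha$-Hölder function $g$ on $D$, let $P_0g=g$ and

$$P_sg=\Gamma_s*g,\qquad \Gamma_s(x)=\frac{e^{-\langle a^{-1}x,x\rangle/(4s)}}{(4\pi s)^{n/2}\sqrt{\det a}},\qquad s>0.$$

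Then $\partial_sP_sg=AP_sg$ for $s>0$, $|P_sg|_D\le|g|_D$, and

$$|P_sg-g|_D\le C[g]^{(\alpha)}_{x,D}\,s^{\alpha/2},\qquad |\partial_x^mP_sg|_D\le C[g]^{(\alpha)}_{x,D}\,s^{\frac{\alpha-|m|}2},\quad1\le|m|\le4.\tag{4}$$

Indeed, $\int\Gamma_s=1$, and $\int\partial^m\Gamma_s=0$ for $m\ne0$. So both functions estimated in (4) have the form $\int\partial^m\Gamma_s(y)\,(g(x-y)-g(x))\,dy$, with $m=0$ for the first. The substitution $y=\sqrt s\,z$ gives (4).

Put $h_k(t)=a_kt^{1+\beta_k}/(1+\beta_k)$ and $h=(h_1,\dots,h_n)$. For $0\le\tau\le t\le T$ and $\varepsilon\ge0$ define

$$S_\varepsilon(t,\tau)g(x)=e^{h_0(\tau)-h_0(t)}\,(P_{t-\tau+\varepsilon}\,g)\big(x-h(t)+h(\tau)\big).$$

Formulas (21)–(23) of [1], with their misprints corrected, read

$$u=u_1+u_2,\qquad u_1=S_0(t,0)u_0,\qquad u_2=\int_0^tS_0(t,\tau)f(\cdot,\tau)\,d\tau.\tag{5}$$

We first study the smoothed function

$$U(x,t,\varepsilon)=S_\varepsilon(t,0)u_0+\int_0^tS_\varepsilon(t,\tau)f(\cdot,\tau)\,d\tau,\qquad0<\varepsilon\le T.$$

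**Lemma 1.** *The function $U$ and all its $x$-derivatives are continuously differentiable on $\overline D_T\times(0,T]$, and*

$$\partial_\varepsilon U=AU,\qquad\partial_tU=AU-B(t)U+P_\varepsilon f,\tag{6}$$

$$|\partial_x^mU|\le\begin{cases}CN,&|m|\le2,\\ CN\varepsilon^{\frac{2+\alpha-|m|}2},&|m|=3,4.\end{cases}\tag{7}$$

**Proof.** Since $t-\tau+\varepsilon\ge\varepsilon$, the kernel has no singularity. Also $h_k\in C^1[0,T]$. We may therefore differentiate under the integral signs. The relations

$$\partial_\varepsilon S_\varepsilon=AS_\varepsilon,\qquad\partial_tS_\varepsilon=(A-B(t))S_\varepsilon,\qquad S_\varepsilon(t,t)=P_\varepsilon$$

give (6).

The exponential factor in $S_\varepsilon$ is bounded, and translations preserve suprema. Hence $|U|\le CN$, and for $1\le|m|\le4$ we get from (4)

$$|\partial_x^mU|\le C|\partial_x^mP_{t+\varepsilon}u_0|_D+CN\int_\varepsilon^{t+\varepsilon}s^{\frac{\alpha-|m|}2}\,ds.$$

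If $|m|\le2$, put all the derivatives on $u_0$ and extend the integral to $(0,2T)$. It converges because $\alpha>0$.

If $|m|=3,4$, put two derivatives on $u_0$. By (4), the first term is at most $CN(t+\varepsilon)^{(2+\alpha-|m|)/2}$, and this exponent is negative because $\alpha<1$. For the same reason the integral over $(\varepsilon,\infty)$ converges and equals $C\varepsilon^{(2+\alpha-|m|)/2}$. This proves (7). $\square$

**Lemma 2.** *The function (5) is the unique bounded classical solution of problem (1), and*

$$\|u\|+|\partial_tu|_{D_T}\le CN.\tag{8}$$

**Proof.** Let $|m|\le2$, and put $\gamma=1,\ \frac{1+\alpha}2,\ \frac\alpha2$ for $|m|=0,1,2$ respectively. Apply $\partial_x^m$ to (6). The right-hand sides contain only $\partial_x^mP_\varepsilon f$ and $x$-derivatives of $U$ of order at most $|m|+2$, with bounded coefficients. By (4), (7) and $\varepsilon\le T$,

$$|\partial_\varepsilon\partial_x^mU|+|\partial_t\partial_x^mU|\le CN\varepsilon^{\gamma-1}.\tag{9}$$

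This bound is integrable at $\varepsilon=0$, so $\partial_x^mU$ converges uniformly on $\overline D_T$ as $\varepsilon\to0$. Since $P_sg$ is continuous in $s\ge0$, dominated convergence gives $U\to u$. Thus $\partial_x^mu$ exists, is continuous on $\overline D_T$, and satisfies

$$|\partial_x^mU-\partial_x^mu|\le CN\varepsilon^\gamma.\tag{10}$$

By (4) and (10), the right-hand side of the second equation in (6) converges uniformly to $Au-B(t)u+f$. So $\partial_tu$ exists and the equation in (1) holds. The initial condition is clear from (5). The supremum bounds in (8) follow from (7) and the equation.

To estimate increments, replace $u$ by $U$ at both points using (10), and apply the mean value theorem with (9) or (7):

$$|\partial_x^mu(x,t)-\partial_x^mu(x,s)|\le CN\big(\varepsilon^\gamma+\varepsilon^{\gamma-1}|t-s|\big),\qquad|m|=1,2,$$

$$|\partial_x^mu(x,t)-\partial_x^mu(z,t)|\le CN\big(\varepsilon^{\alpha/2}+\varepsilon^{\frac{\alpha-1}2}|x-z|\big),\qquad|m|=2.$$

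Take $\varepsilon=|t-s|$ in the first line and $\varepsilon=|x-z|^2$ in the second. If $|x-z|^2>T$, use the supremum bound instead. This proves (8).

Uniqueness is the usual maximum principle. Let $w$ be a bounded classical solution with zero data. For large $\lambda$, the function $\psi=e^{\lambda t}(1+|x|^2)$ satisfies $L\psi>0$. For $\delta>0$, each function $v=\delta\psi\pm w$ is positive at $t=0$ and for large $|x|$. At an earliest zero of $v$ in $D_T$ we would have $\partial_tv\le0$, $\nabla_xv=0$ and $Av\ge0$. Then $Lv\le0$, contrary to $Lv=\delta L\psi>0$. Hence $|w|\le\delta\psi$ for every $\delta>0$, and $w=0$. $\square$

We can now prove the theorem. Estimates (11) are those of [1], and (12) is an addition.

**Theorem 1.** *Let $\alpha\in(0,1)$, $0<T<\infty$, and let (2) hold. For all $u_0\in C^{2+\alpha}(D)$ and $f\in C^{\alpha,\alpha/2}(\overline D_T)$, problem (1) has exactly one bounded classical solution, namely $u=u_1+u_2$ given by (5). Moreover, $u_1\in C^{2+\alpha}_\beta(\overline D_T)$, $u_2\in C^{2+\alpha,1+\alpha/2}(\overline D_T)$, and*

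$$|u_1|^{(2+\alpha)}_{\beta,D_T}\le C|u_0|^{(2+\alpha)}_D,\qquad|u_2|^{(2+\alpha)}_{D_T}\le C|f|^{(\alpha)}_{D_T},\tag{11}$$

$$|\partial_tu+B(t)u_0|^{(\alpha)}_{D_T}\le C\big(|u_0|^{(2+\alpha)}_D+|f|^{(\alpha)}_{D_T}\big).\tag{12}$$

**Proof.** By Lemma 2 and (3), only $\partial_tu$ remains to be estimated. For $0<b\le1$ and $0\le s<t$ we have

$$t^b-s^b\le t^b(1-s/t)\le t^{b-\alpha/2}(t-s)^{\alpha/2}.\tag{13}$$

Write the equation as

$$\partial_tu+B(t)u_0=f+Au-B(t)(u-u_0).$$

By (8), $|f+Au|^{(\alpha)}_{D_T}\le CN$. The last term is a linear combination of functions $t^bg$, where $b$ is one of the $\beta_k$ and $g=\partial_x^m(u-u_0)$, $|m|\le1$.

Again by (8), $g$ and $\nabla_xg$ are bounded by $CN$, and so is the Hölder constant of $g$ in $t$ of order $1$ or $\frac{1+\alpha}2$. Hence $|g|^{(\alpha)}_{D_T}\le CN$. Since $g(x,0)=0$, we also have $|g(x,s)|\le CNs^{\alpha/2}$. This factor cancels the factor $t^{-\alpha/2}$ in (13):

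$$|t^bg(x,t)-s^bg(x,s)|\le t^b|g(x,t)-g(x,s)|+(t^b-s^b)|g(x,s)|\le CNt^b(t-s)^{\alpha/2}.$$

Thus $|t^bg|^{(\alpha)}_{D_T}\le CN$, which proves (12).

Applying (8) and (12) with $u_0=0$ gives the second estimate in (11).

Now apply them with $f=0$. The weight $t^{\alpha/2-\beta}$ is bounded, so the first estimate in (11) reduces to

$$|B(t)u_0|^{(\alpha)}_{\beta,D_T}\le C|u_0|^{(2+\alpha)}_D.$$

The supremum and the Hölder constant in $x$ clearly satisfy this bound. By (13), the Hölder constant of order $\alpha/2$ of $s\mapsto s^{\beta_k}$ on $(t/2,t)$ is at most $(t/2)^{\beta_k-\alpha/2}$. Its product with the weight is at most $2T^{\beta_k-\beta}$. The theorem is proved. $\square$

**Remark.** By (12), the whole singularity of $\partial_tu$ is the term $-B(t)u_0$. A nonzero linear combination of the powers $t^{\beta_k}$ vanishes at $t=0$ but is not $O(t^{\alpha/2})$. Therefore, under the assumptions of Theorem 1, $u\in C^{2+\alpha,1+\alpha/2}(\overline D_T)$ if and only if $B(t)u_0\equiv0$ in $D_T$.

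**References**

1. Bizhanova G.I. Investigation of solution of the Cauchy problem for a parabolic equation in the weighted Hölder space // Matematicheskii Zhurnal (Almaty). – 2018. – V. 18, No. 3.
2. Bizhanova G.I. Solution of the Cauchy problem for a parabolic equation with singular coefficients // Zap. Nauchn. Sem. POMI. – 2018. – V. 477. – P. 35–53.
3. Ladyzhenskaya O.A., Solonnikov V.A., Ural'tseva N.N. Linear and quasilinear equations of parabolic type. – Providence: Amer. Math. Soc., 1968.
4. Brandt A. Interior Schauder estimates for parabolic differential- (or difference-) equations via the maximum principle // Israel J. Math. – 1969. – V. 7. – P. 254–262.
5. Knerr B.F. Parabolic interior Schauder estimates by the maximum principle // Arch. Rational Mech. Anal. – 1980. – V. 75. – P. 51–58.
6. Lorenzi L. Optimal Schauder estimates for parabolic problems with data measurable with respect to time // SIAM J. Math. Anal. – 2000. – V. 32. – P. 588–615.
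7. Krylov N.V., Priola E. Elliptic and parabolic second-order PDEs with growing coefficients // Comm. Partial Differential Equations. – 2010. – V. 35. – P. 1–22. Statement numbers refer to arXiv:0806.3100.
8. Taibleson M.H. On the theory of Lipschitz spaces of distributions on Euclidean $n$-space. I // J. Math. Mech. – 1964. – V. 13. – P. 407–479.
9. Trudinger N.S. A new approach to the Schauder estimates for linear elliptic equations // Proc. Centre Math. Anal. Austral. Nat. Univ. – 1986. – V. 14. – P. 52–59.
10. Baker C. A proof of the parabolic Schauder estimates using Trudinger's method and the mean value property of the heat equation // arXiv:1204.0882. – 2012.
11. Sinestrari E. On the abstract Cauchy problem of parabolic type in spaces of continuous functions // J. Math. Anal. Appl. – 1985. – V. 107. – P. 16–66.
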